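# On the convergence rate of Hamiltonian Monte Carlo with a fixed trajectory length

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hamiltonian Monte Carlo (HMC) with a long fixed trajectory can resonate, and the usual remedy is to change the length at every iteration. We show that, for a given initial distribution and a given accuracy, it is enough to choose the length once. Let the target on $\mathbb R^d$ have a $C^2$ convex potential and Poincaré constant $1/m$. For exact HMC, the $\chi^2$-divergence after $n$ iterations, averaged over a fixed integration time in $[0,m^{-1/2}]$, is at most $6/\sqrt n$ times its initial value. The exponent is optimal among dimension-free bounds. For the Metropolis-adjusted leapfrog algorithm with a warm start and a Hessian bounded by $L$, we prove the same averaged rate, up to an additive term controlled by the step size and the energy error. If the Hessian is also $L_H$-Lipschitz, then most fixed numbers of leapfrog steps in a suitable range reach a fixed accuracy with $\sqrt{L/m}\,d^{1/4}+\sqrt{L_H}\,(d/m)^{3/4}$ gradient evaluations, up to constant and logarithmic factors. The exceptional lengths depend on the initial distribution, and we show that they must.

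## 1. Introduction

Let $\pi$ be a probability measure on $\mathbb R^d$ with density proportional to $e^{-U}$, where $U$ is of class $C^2$. Set $H(q,p)=U(q)+|p|^2/2$ and $\tilde\pi=\pi\otimes N(0,I_d)$. The leapfrog map $\Phi_h$ with step size $h>0$ generates the trajectory $z_k=(q_k,p_k)=\Phi_h^k(z_0)$ through
$$
q_{k+1}=q_k+hp_k-\tfrac{h^2}{2}\nabla U(q_k),\qquad p_{k+1}=p_k-\tfrac h2\{\nabla U(q_k)+\nabla U(q_{k+1})\}. \tag{1}
$$
This map preserves volume, and flipping the momentum conjugates it to its inverse. From a position $q_0$, the HMC algorithm [11] draws $p_0\sim N(0,I_d)$ and takes $T$ leapfrog steps. It moves to $q_T$ with probability $1\wedge e^{H(z_0)-H(z_T)}$ and otherwise stays at $q_0$. The resulting Markov kernel $P_{h,T}$ is reversible with respect to $\pi$.

The purpose of HMC is to replace diffusive motion by trajectories that cross the whole target. Suppose that $mI\preceq\nabla^2U\preceq LI$ and put $\kappa=L/m$. Such trajectories have duration $hT\approx m^{-1/2}$, and one hopes for a cost of order $\sqrt\kappa$ instead of $\kappa$.

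For fixed $(h,T)$ and long trajectories, the existing theory for general targets is qualitative. Durmus, Moulines and Saksman [13] prove irreducibility and geometric ergodicity for all $h$ and $T$ for classes of sub-quadratic potentials. For Gaussian tails they require $hT$ to be small. Long trajectories for perturbations of Gaussian targets are treated in [12]. Neither paper gives an explicit rate. The explicit rates in [4, 7, 8] require $hT\lesssim L^{-1/2}$ and are at best linear in $\kappa$.

The obstruction is resonance. For a Gaussian target, a coordinate that completes a whole number of half-periods along the trajectory never mixes. Lee, Shen and Tian [16] use this to construct, for each fixed $(h,T)$, a Gaussian target on which there is no acceleration. Accelerated bounds for HMC with full momentum refreshment therefore change the length from one iteration to the next, either at random [1, 2, 17, 20], as proposed in [5, 19], or along a schedule [23].

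We prove that the kernel $P_{h,T}$ itself is accelerated for most $T$, once the target and a warm start are given. In other words, one may draw $T$ a single time and keep it for the whole run. Drawing $T$ at every iteration leads to the power of an average of kernels. We have to bound the average of the powers, and many of the individual kernels may be reducible. The price is a polynomial rate in the number of iterations, and this price cannot be avoided in a dimension-free bound.

The proof rests on two facts. A function that is almost invariant under $P_{h,T}$ is almost periodic along trajectories, so its frequencies lie near the multiples of $\pi/T$. On the other hand, every bounded centred function of the position has, up to a discretization error, a fixed proportion of its spectral mass at frequencies that resonate with few values of $T$. We never differentiate a long trajectory or compare it with the exact flow, so no factor exponential in $hT\sqrt L$ appears.

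Section 2 contains the results for $P_{h,T}$. Section 3 treats exact HMC and the optimality of the statements. Section 4 gives an averaging inequality for a general unitary operator. The remaining proofs are in Section 5.

### Notations

We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $|\cdot|_{\rm op}$ for the operator norm. The norm and scalar product of $L^2(\tilde\pi)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $\|\cdot\|_r$ is an $L^r$ norm. Functions of $q$ are also regarded as functions of $(q,p)$. The real centred functions in $L^2(\pi)$ form the space $L^2_0(\pi)$, and $\mathsf B_0$ is the subspace of bounded ones. Expectations involving $(z_k)$ are taken with $z_0\sim\tilde\pi$. We set $\|\mu-\pi\|_{\rm TV}=\sup_{|f|\le1}|\mu(f)-\pi(f)|$. When a self-adjoint operator has been specified, $\nu_F$ is its spectral measure at the vector $F$; its total mass is $\|F\|^2$. In numerical expressions $\pi$ is the usual constant.

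## 2. Convergence rate of the HMC algorithm

We use two assumptions on the potential. Let $\varrho\ge0$.

**A1.** There is $L>0$ such that $|\nabla^2U(q)|_{\rm op}\le L$ for all $q$.

**A2$(\varrho)$.** There is $m>0$ such that

1. $m\operatorname{Var}_\pi(u)\le\pi(|\nabla u|^2)$ for all $u\in C_c^\infty(\mathbb R^d)$;
2. $\nabla^2U(q)\succeq-\varrho mI$ for all $q$.

Every log-concave target with a $C^2$ potential satisfies **A2**$(0)$ for some $m$. If $U$ is strongly convex, its convexity constant is admissible. When both assumptions hold we take $L\ge m$ and put $\kappa=L/m$.

For a $\pi$-reversible kernel $P$, $g\in L_0^2(\pi)$ and $n\ge1$, define
$$
\mathcal E_n(P,g)=\big\langle g,\{I+n(I-P^2)\}^{-1}g\big\rangle .
$$
This quantity is non-increasing in $n$ and at most $\|g\|^2$. If $(Q_k)$ is the stationary chain with kernel $P$, then
$$
\|P^ng\|^2\le\mathcal E_n(P,g),\qquad \mathbb E\Big[\Big(\frac1n\sum_{k=1}^ng(Q_k)\Big)^2\Big]\le5\,\mathcal E_n(P,g). \tag{2}
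$$
Both bounds follow from the spectral theorem. Indeed, for $|x|\le1$ and $y=n(1-x^2)$, we have $x^{2n}\le1/(1+y)$ and $n^{-2}\sum_{k,l=1}^n|x|^{|k-l|}\le1\wedge(4/y)\le5/(1+y)$. For $g=d\mu/d\pi-1$, reversibility also gives
$$
\|\mu P^n-\pi\|_{\rm TV}^2\le\chi^2(\mu P^n\,|\,\pi)=\|P^ng\|^2. \tag{3}
$$

The accuracy of the integrator over $N$ steps is measured by
$$
D_k=H(z_k)-H(z_0),\qquad \Delta_N=\max_{k\le N}|D_k|,\qquad \delta=\|1\wedge\Delta_N\|,\qquad \xi=\delta+h^2L\sqrt d .
$$
Thus $\delta$ is the typical size, in stationarity, of the largest energy error along a trajectory.

**Theorem 1.** *Assume **A1** and **A2**$(\varrho)$. There is a constant $C$, depending only on $\varrho$, with the following property. For all $h>0$ and integers $N$ with $Nh\sqrt m\ge1$, all $g\in\mathsf B_0$ and all $n\ge1$,*
$$
\frac1N\sum_{T=1}^N\mathcal E_n(P_{h,T},g)\le C\Big\{\frac{\|g\|^2}{\sqrt n}+\xi^{1/9}\,\|g\|\,\|g\|_\infty\Big\}.
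$$

*Proof.* See Section 5.1.1. $\square$

The dimension and the condition number enter only through $\xi$. The theorem needs no third derivative of $U$ and no lazy modification of the chain. The length $Nh$ is limited from above only by the energy error.

There are two ways to apply it. By (3), for a given warm start, most $T$ give a small total variation distance. By (2), for a given bounded observable, most $T$ give accurate ergodic averages, simultaneously for all initial distributions $\mu\le M\pi$ (the mean square error is at most $M$ times the stationary one).

Any bound on $\delta$ turns Theorem 1 into a bound on the number of gradient evaluations. The following one is elementary.

**A3.** There is $L_H\ge0$ such that $|\nabla^2U(q)-\nabla^2U(x)|_{\rm op}\le L_H|q-x|$ for all $q,x$.

**Proposition 2.** *Assume **A1** and **A3**. There is an absolute constant $C$ such that, for all $h>0$ and $N\ge1$,*
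$$
\xi\le Ch^2\big\{L\sqrt d\,\log(2N)+NhL_Hd^{3/2}\big\}.
$$

*Proof.* See Section 5.1.2. $\square$

**Corollary 3.** *Assume **A1**, **A2**$(\varrho)$ and **A3**. There is a constant $C$, depending only on $\varrho$, with the following property. Let $\varepsilon,\eta\in(0,1)$, $M\ge1$ and $\beta=M^2/(\eta\varepsilon^2)$. Take $h=1/(N\sqrt m)$, where*
$$
N^2\ge C\beta^9\big\{\kappa\sqrt d\,\log(2N)+L_H(d/m)^{3/2}\big\}.
$$
*Then, for each probability measure $\mu\le M\pi$, at least $(1-\eta)N$ of the integers $T\in\{1,\dots,N\}$ satisfy*
$$
\|\mu P_{h,T}^n-\pi\|_{\rm TV}\le\varepsilon\qquad\text{for all } n\ge C\beta^2 .
$$

*Proof.* The function $g=d\mu/d\pi-1$ satisfies $\|g\|\le\|g\|_\infty\le M$. Let $n_0=\lceil C\beta^2\rceil$. For $C$ large enough, Theorem 1 and Proposition 2 bound the average of $\mathcal E_{n_0}(P_{h,T},g)$ by $M^2/\beta=\eta\varepsilon^2$. Markov's inequality, (2), (3) and monotonicity in $n$ give the claim. $\square$

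For fixed $M,\varepsilon,\eta,\varrho$, the number of iterations is bounded independently of $d$ and $\kappa$. Up to a logarithmic factor, the number of gradient evaluations is of order
$$
\sqrt\kappa\,d^{1/4}+\sqrt{L_H}\,(d/m)^{3/4}. \tag{4}
$$
We know of no earlier bound with this dependence on $\kappa$ for $P_{h,T}$ on a general class of targets.

The closest result is due to Bou-Rabee [2]. For strongly convex potentials under **A1** and **A3**, and with a new random length at each iteration, he obtains the cost $\sqrt{\kappa d}+\sqrt{L_H}(d/m)^{3/4}$. Corollary 3 dispenses with the repeated randomization, covers targets satisfying only **A2**$(\varrho)$, and has $d^{1/4}$ in the first term. His theorem is stronger in two other respects: it holds for all warm starts at once, and it is logarithmic in $M/\varepsilon$. Section 3 shows that a fixed length loses both the uniformity in the start and the dimension-free logarithmic dependence on $\varepsilon$.

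For Gaussian targets, (4) matches the dependence on $\kappa$ and $d$ found in [1] with random lengths. When the Hessian is Lipschitz in Frobenius norm, Oberdörster [21] obtains $d^{1/4}$ in both terms for a different sampler, which refreshes the momentum partially. We have not optimized Proposition 2 or the exponent $1/9$, and we do not treat cold starts.

## 3. Exact HMC and optimality

Let $(\varphi_t)$ be the flow of $\dot q=p$, $\dot p=-\nabla U(q)$. Under **A2**$(\varrho)$ it exists for all times, because $U(q)\ge-c(1+|q|^2)$ for some $c$ and $H$ is conserved. Exact HMC with integration time $t$ draws $p\sim N(0,I_d)$ and moves from $q$ to the position of $\varphi_t(q,p)$. Its kernel is denoted by $P_t$.

**Theorem 4.** *Let $\tau>0$, $g\in L^2_0(\pi)$ and $n\ge1$.*

*(a) Under **A2**$(\varrho)$,*
$$
\frac1\tau\int_0^\tau\mathcal E_n(P_t,g)\,dt\le(3+2\varrho)\Big(1+\frac1{\tau\sqrt m}\Big)\frac{\|g\|^2}{\sqrt{n+1}} .
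$$

*(b) Assume only that the flow exists for all times and that $\bar P=\tau^{-1}\int_0^\tau P_t\,dt$ satisfies $\langle f,(I-\bar P)f\rangle\ge\gamma\|f\|^2$ on $L^2_0(\pi)$, with $\gamma>0$. Then*
$$
\frac1\tau\int_0^\tau\mathcal E_n(P_t,g)\,dt\le\frac{3\|g\|^2}{\gamma\sqrt{n+1}} .
$$

*(c) Under **A2**$(\varrho)$, let $t_1,t_2,t_3$ be independent and uniform on $[0,\tau]$, and put $P=(P_{t_1}+P_{t_2}+P_{t_3})/3$. Then, for an absolute constant $C$,*
$$
\mathbb E\Big[\sup_{k\ge1}k\,\mathcal E_k(P,g)\Big]\le C\Big(1+\varrho+\frac1{m\tau^2}\Big)\|g\|^2 .
$$

*Proof.* See Section 5.2.1. $\square$

Part (a) needs no upper bound on the Hessian. Part (b) converts any spectral gap for uniformly randomized HMC into a rate for most fixed times. Part (c) shows that three times, drawn once, restore the usual order $1/n$ for the variance of ergodic averages.

With a single time the order $n^{-1/2}$ cannot be improved, even if the time is chosen with full knowledge of the target and the initial distribution.

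**Theorem 5.** *Let $U(q)=\frac12\sum_{j=1}^dj^2(q^{(j)})^2$, where $q^{(j)}$ is the $j$-th coordinate. There is a probability measure $\mu\le2\pi$ such that, for every $t>0$ and every $1\le n\le d^2/16$,*
$$
\|\mu P_t^n-\pi\|_{\rm TV}\ge\tfrac15\,n^{-1/4}.
$$
*For these $n$, also $\liminf_{N\to\infty}N^{-1}\sum_{T=1}^N\|\mu P^n_{1/N,T}-\pi\|_{\rm TV}^2\ge n^{-1/2}/25$.*

*Proof.* See Section 5.2.2. $\square$

In this example $m=1$, and $\xi\to0$ as $N\to\infty$ by Proposition 2. Hence the exponent of $n$ in Theorem 1 is optimal as well.

Finally, the set of good lengths cannot be made independent of the initial distribution.

**Proposition 6.** *For each $N\ge4$ and $h=1/N$ there is a Gaussian target with $d\le N$ and $4I\preceq\nabla^2U\preceq4\pi^2I$ that has the following property. For every integer $T\in[N/2,N]$, some probability measure $\mu_T\le2\pi$ satisfies $\|\mu_TP_{h,T}^n-\pi\|_{\rm TV}=1$ for all $n$.*

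*Proof.* Use one coordinate $x$ for each such $T$, with precision $4h^{-2}\sin^2(\pi/(2T))$. By (1), it obeys $x_{k+1}+x_{k-1}=2\cos(\pi/T)x_k$, so that $x_T=-x_0$. Thus $P_{h,T}$ preserves $|x|$. Take for $\mu_T$ the law $\pi$ conditioned on $|x|$ being below its median. $\square$

These targets satisfy the hypotheses of Theorem 1 with $\xi=O(N^{-3/2}\log N)$, although at least half of the kernels in the average are reducible. So Theorem 1 cannot come from a spectral gap, a conductance bound or a minorization condition for the individual kernels. The order of the quantifiers also explains why Corollary 3 is compatible with [16], where the target and the slow direction are chosen after $T$.

## 4. Averaging over the powers of a unitary operator

Let $\Theta$ be a self-adjoint operator on a complex Hilbert space, and let $\sigma\ge1$ be a bounded Borel function. The Cauchy–Schwarz inequality for $\sigma^{1/2}(\Theta)f$ and $\sigma^{-1/2}(\Theta)G$ reads
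$$
|\langle f,G\rangle|^2\le\int\sigma\,d\nu_f\int\sigma^{-1}\,d\nu_G. \tag{5}
$$
Applied to resolvents, this is the duality familiar from Kipnis and Varadhan [15].

Now let $e^{i\Theta}$ be a unitary operator, with $\Theta$ chosen so that its spectral measures are carried by $(-\pi,\pi]$. For positive integers $K$ and $N'$ put
$$
\mathsf G(K,N')=\big\{\theta\in(-\pi,\pi]:\ |\theta-\pi a/b|>\pi/N'\ \text{ for all integers } a,b \text{ with } 1\le b\le K\big\}.
$$

**Proposition 7.** *Let $N\le N'$, let $f_1,\dots,f_N$ be any vectors, and put $F=N^{-1}\sum_Tf_T$. Then*
$$
\nu_F(\mathsf G(K,N'))\le\frac{16N'}{NK}\cdot\frac1N\sum_{T=1}^N\big\{\|f_T\|^2+K^2\|\sin(T\Theta)f_T\|^2\big\}.
$$

*Proof.* Write $\mathsf G=\mathsf G(K,N')$ and $\sigma_T(\theta)=1+K^2\sin^2(T\theta)$. We first show, by the classical minor arc argument [22], that
$$
\sum_{T=1}^N\sigma_T(\theta)^{-1}\le16N'/K\qquad(\theta\in\mathsf G). \tag{6}
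$$
Let $x=\theta/\pi$. Dirichlet's theorem provides coprime integers $a,b$ with $1\le b\le N'$ and $|x-a/b|\le1/(bN')$. Since $\theta\in\mathsf G$, we have $b>K$. If $0<|T-T'|\le b/2$, then
$$
\operatorname{dist}((T-T')x,\mathbb Z)\ge1/b-1/(2N')\ge1/(2b).
$$
Also $|\sin\pi y|\ge2\operatorname{dist}(y,\mathbb Z)$. Hence a block of $\lfloor b/2\rfloor+1$ consecutive values of $T$ contributes at most
$$
2\sum_{j\ge0}(1+K^2j^2/b^2)^{-1}\le2+\pi b/K\le(2+\pi)b/K .
$$
At most $2N/b+1\le3N'/b$ blocks are needed, and (6) follows.

Let $G=1_{\mathsf G}(\Theta)F$, so that $\nu_F(\mathsf G)=N^{-1}\sum_T\langle f_T,G\rangle$. By (5), the Cauchy–Schwarz inequality in $T$, and (6),
$$
\nu_F(\mathsf G)^2\le\Big(\frac1N\sum_T\int\sigma_T\,d\nu_{f_T}\Big)\,\frac{16N'}{NK}\,\nu_F(\mathsf G). \qquad\square
$$

## 5. Proofs

From now on $C$ denotes constants that depend at most on $\varrho$. They are absolute in statements that do not assume **A2**$(\varrho)$. We begin with four lemmas related to the Langevin generator $\mathcal L=\Delta-\nabla U\cdot\nabla$. The first is standard.

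**Lemma 8.** *The space $\mathcal L(C_c^\infty)$ is dense in $L_0^2(\pi)$. Under **A2**$(\varrho)$, every $u\in C_c^\infty$ satisfies*
$$
m\|\nabla u\|^2\le\|\mathcal Lu\|^2,\qquad\|\nabla^2u\|^2\le(1+\varrho)\|\mathcal Lu\|^2 .
$$
*If **A1** also holds, then $\|\nabla^2U\,\nabla u\|^2\le(1+2\varrho)L\|\mathcal Lu\|^2$.*

*Proof.* Let $v\in L^2(\pi)$ be orthogonal to $\mathcal L(C_c^\infty)$. Then $\Delta(ve^{-U})=-\operatorname{div}(ve^{-U}\nabla U)\in H^{-1}_{\rm loc}$, so $v\in H^1_{\rm loc}$. Testing against $\chi^2v$ with $\chi\in C_c^\infty$ gives $\pi(\chi^2|\nabla v|^2)\le4\pi(v^2|\nabla\chi|^2)$. Letting $\chi\uparrow1$ with $\|\nabla\chi\|_\infty\to0$ shows that $v$ is constant. This proves density.

The first inequality follows from $\|\nabla u\|^2=-\langle u-\pi(u),\mathcal Lu\rangle$ and the Poincaré inequality. The second follows from the first and Bochner's identity
$$
\|\mathcal Lu\|^2=\|\nabla^2u\|^2+\pi(\nabla u\cdot\nabla^2U\,\nabla u).
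$$
For the third, use in addition $(\nabla^2U)^2\preceq L(\nabla^2U+2\varrho mI)$. $\square$

**Lemma 9.** *Assume **A1** and put $Y=|\nabla U|^2-\Delta U$. Then $\pi\big(\exp\{3|Y|/(8L\sqrt d)\}\big)\le3$. In particular $\|\nabla U\|_6\le C\sqrt{Ld}$.*

*Proof.* For $|\lambda|L\le1/2$, the map $q\mapsto q-\lambda\nabla U(q)$ is a diffeomorphism. Changing variables, and using Taylor's formula and $\log(1-x)\ge-x-x^2$ for $|x|\le1/2$, we get
$$
1=\int e^{U(q)-U(q-\lambda\nabla U(q))}\det(I-\lambda\nabla^2U(q))\,\pi(dq)\ge\pi\big(e^{\lambda Y-\lambda^2L|\nabla U|^2/2-\lambda^2L^2d}\big).
$$
Since $|\nabla U|^2\le Y+Ld$, it follows that $\pi(e^{\lambda(1-\lambda L/2)Y})\le e^{3\lambda^2L^2d/2}$. Take $\lambda=\pm1/(2L\sqrt d)$ and note that $2e^{3/8}\le3$. The moment bound follows from $|\nabla U|^2\le|Y|+Ld$. $\square$

Under **A1**, let $(X_a)_{a\ge0}$ be the stationary solution of $dX_a=-\nabla U(X_a)\,da+\sqrt2\,dB_a$, and let $(S_a)$ be its semigroup, which is self-adjoint on $L^2(\pi)$. For smooth compactly supported $v$, scalar or vector valued,
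$$
\mathbb E|v(X_a)-v(X_0)|^2=2\langle v,(I-S_a)v\rangle\le2a\|\nabla v\|^2. \tag{7}
$$

We also use the decomposition of Lyons and Zheng [18]. Fix $a>0$. The reversed path $\hat X_b=X_{a-b}$ has the same law as $(X_b)_{b\le a}$, so it solves the same equation with a Brownian motion $\hat B$. For $V\in C^1(\mathbb R^d,\mathbb R^d)$ with bounded Jacobian $\nabla V$,
$$
V(X_a)-V(X_0)=\frac{M-\hat M}{\sqrt2},\qquad M=\int_0^a\nabla V(X_b)\,dB_b,\quad\hat M=\int_0^a\nabla V(\hat X_b)\,d\hat B_b. \tag{8}
$$
For smooth $V$ this is the difference of the Itô formulas for $X$ and $\hat X$. The general case follows by mollification.

The next lemma is a fourth-moment version of the usual Girsanov comparison between the diffusion and its Euler scheme [9].

**Lemma 10.** *Assume **A1**. Let $t^2L\sqrt d\le1/10$ and $s=t^2/2$. Let $\mathsf L_t$ be the law of $(X_0,X_s)$, and let $\mathsf E_t$ be the law of $(q,\,q+tp-s\nabla U(q))$ under $\tilde\pi$. Then $\mathsf E_t$ has a density $\Lambda_t$ with respect to $\mathsf L_t$, and*
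$$
\int\{(\Lambda_t-1)^2+(\Lambda_t-1)^4\}\,d\mathsf L_t\le Ct^4L^2d .
$$

*Proof.* Put
$$
v_a=\frac{\nabla U(X_a)-\nabla U(X_0)}{\sqrt2},\qquad J=\int_0^s|v_a|^2da,\qquad Z=\exp\Big(\int_0^sv_a\cdot dB_a-\frac J2\Big).
$$
By (8) with $V(x)=x$, we have $|X_a-X_0|^2\le|B_a|^2+|\hat B_a|^2$. Hence $\mathbb Ee^{\lambda|X_a-X_0|^2}\le(1-4\lambda a)^{-d/2}$ for $0\le4\lambda a<1$. Jensen's inequality in $a$ gives
$$
\mathbb Ee^{28J}\le\sup_{a\le s}\mathbb Ee^{14sL^2|X_a-X_0|^2}\le(1-14t^4L^2)^{-d/2}\le1+Ct^4L^2d .
$$
In particular Novikov's condition holds. Under the measure with density $Z$, the law of $X_0$ is unchanged and the drift of $X$ is $-\nabla U(X_0)$. Thus $\Lambda_t=\mathbb E[Z\mid X_0,X_s]$.

Write $Z^4=\exp(4\int v\cdot dB-16J)\,e^{14J}$. The square of the first factor has expectation at most one, so $\int\Lambda_t^4\,d\mathsf L_t\le\mathbb EZ^4\le(\mathbb Ee^{28J})^{1/2}$. To conclude, use $(x-1)^2+(x-1)^4\le x^4-4x+3$ for $x\ge0$. $\square$

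**Lemma 11.** *Assume **A1**. For $f\in\mathsf B_0$, $j\ge1$ and $t=jh$,*
$$
\big|\mathbb E[f(q_0)f(q_j)]-\langle f,S_{t^2/2}f\rangle\big|\le Ct^2L\sqrt d\,\|f\|\,\|f\|_\infty .
$$

*Proof.* Both terms on the left are at most $\|f\|\|f\|_\infty$ in modulus, so we may assume $t^2L\sqrt d\le1/10$. We change variables in the momentum, as in the one-shot coupling of [3]. Induction in (1) gives
$$
q_i=q_0+ihp_0-\tfrac{(ih)^2}2\nabla U(q_0)-h^2\sum_{l=1}^{i-1}(i-l)\{\nabla U(q_l)-\nabla U(q_0)\}.
$$
For $i\le j$ we have $h^2\sum_l(i-l)\le t^2/2$. Taking maxima over $i\le j$ and absorbing the sum, we obtain
$$
|q_i-q_0|\le2t|p_0|+t^2|\nabla U(q_0)|,\qquad|\partial q_i/\partial p_0|_{\rm op}\le2t .
$$
For fixed $q_0$ we can therefore write $q_j=q_0+t\{p_0+\zeta(p_0)\}-\frac{t^2}2\nabla U(q_0)$, where
$$
|\zeta(p)|\le t^2L(|p|+t|\nabla U(q_0)|),\qquad|\nabla\zeta|_{\rm op}\le t^2L\le1/10 .
$$
The map $p\mapsto p+\zeta(p)$ is a diffeomorphism. By a Gaussian integration by parts, the relative entropy of the law of $p_0+\zeta(p_0)$ with respect to $N(0,I_d)$, given $q_0$, equals
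$$
\mathbb E\big[\tfrac12|\zeta|^2+\operatorname{tr}\nabla\zeta-\log\det(I+\nabla\zeta)\,\big|\,q_0\big]\le Ct^4L^2\big(d+t^2|\nabla U(q_0)|^2\big).
$$
By Lemma 9, its mean over $q_0$ is at most $Ct^4L^2d$. Pinsker's inequality for fixed $q_0$, followed by the Cauchy–Schwarz inequality in $q_0$, yields
$$
\Big|\mathbb E[f(q_0)f(q_j)]-\int f(x)f(y)\,d\mathsf E_t\Big|\le Ct^2L\sqrt d\,\|f\|\|f\|_\infty .
$$
By Lemma 10, replacing $\mathsf E_t$ by $\mathsf L_t$ produces an error of the same order. $\square$

### 5.1 Proofs of Section 2

Since $\Phi_h$ preserves volume, every Borel function $F\ge0$ satisfies
$$
\mathbb E[1_{\{D_k\le1\}}F(z_k)]\le e\,\tilde\pi(F). \tag{9}
$$

#### 5.1.1 Proof of Theorem 1

We work under the hypotheses of the theorem. Since $\mathcal E_n\le\|g\|\|g\|_\infty$, we may assume $\xi\le\xi_0$, where $\xi_0\le1/10$ is a small constant depending only on $\varrho$.

Define a unitary operator $\mathcal V=e^{i\Theta}$ on the complex space $L^2(\tilde\pi)$ by
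$$
\mathcal VF=e^{-D_1/2}\,F\circ\Phi_h,\qquad\text{so that}\qquad\mathcal V^kF=e^{-D_k/2}F(z_k).
$$
Spectral measures refer to $\Theta$ and are carried by $(-\pi,\pi]$. A related unitary representation is used in [2] to compare different laws for a randomized length.

Let $w_0$ be the density of $\tilde\pi$ and let $w_k=w_0\circ\Phi_h^k$. The map $\Phi_h^k$ followed by the momentum flip is a volume-preserving involution that exchanges $w_0$ and $w_k$. Therefore, for $k\le N$,
$$
\|\mathcal V^k1-1\|^2=\int(\sqrt{w_k}-\sqrt{w_0})^2=2\,\mathbb E\big[(1-e^{-D_k/2})^21_{\{D_k>0\}}\big]\le2\delta^2. \tag{10}
$$
In particular $\|\mathcal V^j1-1\|\le\sqrt2\,j\delta$ for every $j\ge1$. Together with Lemma 11, this gives
$$
|\langle f,\mathcal V^jf\rangle-\langle f,S_{j^2h^2/2}f\rangle|\le Cj^2\xi\,\|f\|\|f\|_\infty\qquad(f\in\mathsf B_0,\ j\in\mathbb Z), \tag{11}
$$
where we used that both terms are even in $j$.

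The first step says that almost invariant functions are almost periodic.

**Lemma 12.** *For $T\le N$, $P=P_{h,T}$ and $f\in\mathsf B_0$,*
$$
\|\sin(T\Theta)f\|^2\le4\langle f,(I-P^2)f\rangle+16\delta^2\|f\|_\infty^2 .
$$

*Proof.* Let $w_*=w_0\wedge w_T$ and $v\in\mathsf B_0$. Keeping only the accepted moves gives
$$
\int\{v(q_T)\mp v(q_0)\}^2w_*\le2\langle v,(I\mp P)v\rangle .
$$
The function $v(q_T)\sqrt{w_T}\mp v(q_0)\sqrt{w_0}$ differs from $\{v(q_T)\mp v(q_0)\}\sqrt{w_*}$ by at most $\|v\|_\infty|\sqrt{w_T}-\sqrt{w_0}|$. Using $|\sin x|\le|e^{ix}\mp1|$ and (10), we obtain
$$
\|\sin(T\Theta)v\|^2\le\|\mathcal V^Tv\mp v\|^2\le4\langle v,(I\mp P)v\rangle+4\delta^2\|v\|^2_\infty .
$$
Apply this to $f_\pm=(f\pm Pf)/2$. These functions add up to $f$, are bounded by $\|f\|_\infty$, and satisfy
$$
\langle f_+,(I-P)f_+\rangle+\langle f_-,(I+P)f_-\rangle=\tfrac12\langle f,(I-P^2)f\rangle.\qquad\square
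$$

Next we show that a centred function of the position cannot stay almost constant along trajectories of $8N$ steps. The test function is a discrete version of the function $p\cdot\nabla u$, with $u$ solving a Poisson equation, that is used in hypocoercivity [6, 10].

Put $s=h^2/2$, and let $q_{-1}=q_0-hp_0-s\nabla U(q_0)$ be the position of $\Phi_h^{-1}(z_0)$. For $u\in C_c^\infty$ define
$$
\phi=\frac{u(q_{-1})-u(q_0)}{h^2},\qquad G=\phi\circ\Phi_h-\phi=-\frac{u(q_1)-2u(q_0)+u(q_{-1})}{h^2}.
$$

**Lemma 13.** *There are decompositions $\phi=\phi'+\phi''$ and $G=G'+G''$ such that*
$$
\|\phi'\|\le\sqrt2N\|\mathcal Lu\|,\qquad\|\phi''\|_1\le C\xi N\|\mathcal Lu\|,
$$
$$
\|G'\|\le C\|\mathcal Lu\|,\qquad\|G''\|_1\le C\xi^{1/2}\|\mathcal Lu\|,
$$
*and, for all $f\in\mathsf B_0$,*
$$
\Big|\langle f,G'\rangle+\frac1s\int_0^s\langle S_af,\mathcal Lu\rangle\,da\Big|\le C\xi\|f\|_\infty\|\mathcal Lu\| .
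$$

*Proof.* By homogeneity, take $\|\mathcal Lu\|=1$. Set
$$
\psi(x,y)=s^{-1}\big[u(y)-u(x)-\nabla u(x)\cdot\{y-x+s\nabla U(x)\}\big].
$$
Since $q_1+q_{-1}=2q_0-2s\nabla U(q_0)$, the linear terms cancel and
$$
G=-\tfrac12\{\psi(q_0,q_1)+\psi(q_0,q_{-1})\}. \tag{12}
$$
Both pairs in (12) have law $\mathsf E_h$. We first estimate $\psi$ under $\mathsf L_h$ and then change measure.

By Itô's formula, $\psi(X_0,X_s)=I_1+I_2+I_3$, where
$$
I_1=\frac1s\int_0^s\mathcal Lu(X_a)\,da,\qquad I_2=\frac{\sqrt2}s\int_0^s\{\nabla u(X_a)-\nabla u(X_0)\}\cdot dB_a,
$$
$$
I_3=\frac1s\int_0^s\nabla u(X_0)\cdot\{\nabla U(X_a)-\nabla U(X_0)\}\,da .
$$
We have $\|I_1\|_2\le1$ and $\mathbb E[I_2\mid X_0]=0$. By (7) and Lemma 8, $\|I_2\|_2\le\sqrt2\|\nabla^2u\|\le C$.

To bound $I_3$, fix $a\le s$ and apply (8) with $V=\nabla U$. The integrand of $I_3$ becomes
$$
\frac1{\sqrt2}\Big[\nabla u(X_0)\cdot M-\nabla u(\hat X_0)\cdot\hat M+\{\nabla u(X_a)-\nabla u(X_0)\}\cdot\hat M\Big].
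$$
The first two products have the same law. By the Itô isometry, (7) and Lemma 8, their second moment is
$$
\int_0^a\mathbb E|\nabla^2U(X_b)\nabla u(X_0)|^2db\le2a\|\nabla^2U\,\nabla u\|^2+2a^2L^2\|\nabla^2u\|^2\le Ch^2L\le C\xi .
$$
The Burkholder–Davis–Gundy inequality, whose constant does not depend on the dimension, gives $\|\hat M\|_4\le CL\sqrt{ad}$. By (7) and Hölder's inequality, the third product has $L^{4/3}$ norm at most $CaL\sqrt d\le C\xi$. Hence $\|I_3\|_{4/3}\le C\xi^{1/2}$.

Let $\psi_1$ and $\psi_2$ be the conditional expectations of $I_1+I_2$ and $I_3$ given $(X_0,X_s)$. Then $\psi=\psi_1+\psi_2$, and
$$
\|\psi_1\|_{L^2(\mathsf L_h)}\le C,\qquad\|\psi_2\|_{L^{4/3}(\mathsf L_h)}\le C\xi^{1/2},\qquad\int f(x)\psi_1\,d\mathsf L_h=\frac1s\int_0^s\langle S_af,\mathcal Lu\rangle\,da .
$$

Write $\Lambda=\Lambda_h$, and put $\psi'=\psi_11_{\{\Lambda\le2\}}$ and $\psi''=\psi-\psi'$. Note that
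$$
\Lambda1_{\{\Lambda>2\}}\le2|\Lambda-1|,\qquad|\Lambda1_{\{\Lambda\le2\}}-1|\le|\Lambda-1| .
$$
Lemma 10 gives $\|\Lambda-1\|_{L^2(\mathsf L_h)}\le C\xi$ and $\|\Lambda\|_{L^4(\mathsf L_h)}\le C$. Consequently
$$
\|\psi'\|_{L^2(\mathsf E_h)}\le C,\qquad\|\psi''\|_{L^1(\mathsf E_h)}\le C\xi^{1/2},\qquad\Big|\int f(x)\psi'\,d\mathsf E_h-\int f(x)\psi_1\,d\mathsf L_h\Big|\le C\xi\|f\|_\infty .
$$
Substituting $\psi'$ and $\psi''$ for $\psi$ in (12) defines $G'$ and $G''$ with the required properties.

Finally, by (7) and Lemma 8, the function $\{u(y)-u(x)\}/h^2$ has $L^2(\mathsf L_h)$ norm at most $\|\nabla u\|/h\le1/(h\sqrt m)\le N$. Splitting it according to whether $\Lambda\le2$, and evaluating at $(q_0,q_{-1})$, gives $\phi'$ and $\phi''$. $\square$

**Proposition 14.** *Every $f\in\mathsf B_0$ satisfies*
$$
\|f\|\le C\max_{k\le8N}\|\mathcal V^kf-f\|+C\xi^{1/2}\|f\|_\infty .
$$

*Proof.* For $j\ge1$,
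$$
1\wedge\Delta_{(j+1)N}\le1\wedge\Delta_{jN}+1_{\{\Delta_{jN}\le1\}}\,(1\wedge\Delta_N)\circ\Phi_h^{jN}.
$$
By (9) and induction, $\|1\wedge\Delta_{8N}\|\le16\delta$. Let $\Omega=\{\Delta_{8N}\le1\}$, and denote the maximum in the statement by $\omega_f$.

Fix $u\in C_c^\infty$. The sum of the $G(z_k)$ telescopes. By (9), Lemma 13 and $(1+\sqrt e)\sqrt2\le4$,
$$
\frac1{8N}\sum_{k=0}^{8N-1}\mathbb E[1_\Omega f(q_0)G(z_k)]=\frac{\mathbb E[1_\Omega f(q_0)\{\phi(z_{8N})-\phi(z_0)\}]}{8N}\le\Big(\frac{\|f\|}2+C\xi\|f\|_\infty\Big)\|\mathcal Lu\|. \tag{13}
$$
We bound each term on the left from below. By (9), the contribution of $G''$ has modulus at most $e\|f\|_\infty\|G''\|_1$. Since $|1_\Omega e^{D_k/2}-1|\le1\wedge\Delta_{8N}$, the contribution of $G'$ is
$$
\langle1_\Omega e^{D_k/2}f,\mathcal V^kG'\rangle\ge\langle f,G'\rangle-(\omega_f+16\delta\|f\|_\infty)\|G'\| .
$$
Insert the bounds of Lemma 13 in (13), and let $\mathcal Lu\to-f$ in $L^2(\pi)$, as Lemma 8 allows. This gives
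$$
\frac1s\int_0^s\langle f,S_af\rangle\,da\le\tfrac12\|f\|^2+C\|f\|\big(\omega_f+\xi^{1/2}\|f\|_\infty\big).
$$
The left side is at least $\langle f,S_sf\rangle$. By (11) with $j=1$, this is at least $\|f\|^2-\omega_f\|f\|-C\xi\|f\|\|f\|_\infty$. The claim follows. $\square$

Proposition 14 keeps spectral mass away from zero. We must also keep it away from the other rational frequencies with small denominators, which resonate with many values of $T$.

**Lemma 15.** *There is an integer $C_1\ge1$, depending only on $\varrho$, such that the following holds if $\xi_0$ is small enough. For all integers $1\le K\le\xi^{-1/9}$ and all $f\in\mathsf B_0$,*
$$
\|f\|^2\le C\,\nu_f(\mathsf G(K,C_1N))+C\xi^{2/9}\|f\|_\infty^2 .
$$

*Proof.* Put $\theta_0=\pi/(C_1N)$. For $k\le8N$,
$$
\|\mathcal V^kf-f\|^2\le(8\pi/C_1)^2\|f\|^2+4\nu_f(|\theta|>\theta_0).
$$
If $C_1$ is large enough, Proposition 14 therefore gives a constant $C_2\ge1$ such that
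$$
\|f\|^2\le C_2\big\{\nu_f(|\theta|>\theta_0)+\xi\|f\|_\infty^2\big\}. \tag{14}
$$

Let $r=1/(64C_2K^3)$. We have $N\ge1/(h\sqrt L)\ge\xi^{-1/2}$ and $K^3\le\xi^{-1/3}$, so $\theta_0\le r$ when $\xi_0$ is small. The set $\{|\theta|>\theta_0\}\setminus\mathsf G(K,C_1N)$ is then covered by the intervals $[c-r,c+r]$ with centres $c=\pi a/b$, $1\le|a|\le b\le K$. There are at most $2K^2$ centres.

Fix a smooth function $\chi$ with $1_{[-1,1]}\le\chi\le1_{[-2,2]}$, and let $\chi_c$ be the $2\pi$-periodization of $\chi((\cdot-c)/r)$. Its support is at distance at least $1/K$ from $2\pi\mathbb Z$. Its Fourier coefficients are bounded by $Cr(1+r|j|)^{-4}$, so that $\sum_jj^2|\hat\chi_c(j)|\le Cr^{-2}$.

By the spectral theorem, $\langle f,S_{j^2h^2/2}f\rangle$ is a mixture, with total mass $\|f\|^2$, of the sequences $e^{-j^2h^2\lambda/2}$ with $\lambda\ge0$. These numbers are thus the Fourier coefficients of a mixture $\nu^\circ$ of centred normal laws wrapped around the circle. An even unimodal probability density $\rho$ on $\mathbb R$ satisfies, for $0<|\theta|\le\pi$,
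$$
\sum_{k\in\mathbb Z}\rho(\theta+2\pi k)\le2\rho(\theta)+\frac1{2\pi}\le\frac1{|\theta|}+\frac1{2\pi}.
$$
Hence $\nu^\circ(\chi_c)\le8rK\|f\|^2$. Expanding $\chi_c$ in its Fourier series and using (11), we get
$$
\nu_f(\chi_c)\le8rK\|f\|^2+Cr^{-2}\xi\|f\|\|f\|_\infty .
$$
Summing over the centres and inserting the result in (14) gives
$$
\|f\|^2\le C_2\,\nu_f(\mathsf G(K,C_1N))+\tfrac14\|f\|^2+CK^8\xi\|f\|\|f\|_\infty+C_2\xi\|f\|_\infty^2 .
$$
Since $K^8\xi\le\xi^{1/9}$, Young's inequality completes the proof. $\square$

*Proof of Theorem 1.* Let $K=\lfloor\sqrt n\wedge\xi^{-1/9}\rfloor$, and define
$$
f_T=\{I+K^2(I-P_{h,T}^2)\}^{-1}g,\qquad F=\frac1N\sum_{T=1}^Nf_T,\qquad\alpha=\langle F,g\rangle=\frac1N\sum_{T=1}^N\mathcal E_{K^2}(P_{h,T},g).
$$
Each $f_T$ is an average of the functions $P_{h,T}^{2j}g$, $j\ge0$, with geometric weights. So $f_T$ and $F$ belong to $\mathsf B_0$ and are bounded by $\|g\|_\infty$.

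Since $\langle f_T,g\rangle=\|f_T\|^2+K^2\langle f_T,(I-P_{h,T}^2)f_T\rangle$, Lemma 12 gives
$$
\|f_T\|^2+K^2\|\sin(T\Theta)f_T\|^2\le4\langle f_T,g\rangle+16K^2\delta^2\|g\|_\infty^2 .
$$
Apply Lemma 15 to $F$, and then Proposition 7 with $N'=C_1N$. As $K\delta^2\le\xi^{2/9}$, we obtain
$$
\alpha^2\le\|g\|^2\|F\|^2\le C\|g\|^2\big\{\alpha/K+\xi^{2/9}\|g\|^2_\infty\big\}.
$$
Therefore $\alpha\le C\|g\|^2/K+C\xi^{1/9}\|g\|\|g\|_\infty$. The theorem follows because $\mathcal E_n\le\mathcal E_{K^2}$ and $1/K\le2(n^{-1/2}+\xi^{1/9})$. $\square$

#### 5.1.2 Proof of Proposition 2

Since $\delta\le1$, we may assume $h^2L\sqrt d\le1/10$. We start from the exact expression for the energy error of one step, which is also used in [2]. With $v=(q_1-q_0)/h$, we have $p_0=v+\frac h2\nabla U(q_0)$ and $p_1=v-\frac h2\nabla U(q_1)$. Hence
$$
D_1=\frac{h^2}8\big\{|\nabla U(q_1)|^2-|\nabla U(q_0)|^2\big\}+\Big[U(q_1)-U(q_0)-\frac{\nabla U(q_0)+\nabla U(q_1)}2\cdot(q_1-q_0)\Big].
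$$
The bracket is the error of the trapezoidal rule, so its modulus is at most $L_H|q_1-q_0|^3/12$. Write $|\nabla U|^2=Y+\Delta U$, and note that $\Delta U$ is $dL_H$-Lipschitz. Summing over the steps gives
$$
|D_k|\le\frac{h^2}8|Y(q_k)-Y(q_0)|+\sum_{i<k}R(z_i),\qquad R(z_0)=L_H\big(|q_1-q_0|^3+h^2d\,|q_1-q_0|\big).
$$
By (1) and Lemma 9, $\|R\|\le CL_Hh^3d^{3/2}$.

Use this inequality up to the first index $k$ with $|D_k|>1$, or up to $N$ if there is none. With $\Omega_i=\{|D_i|\le1\}$, it yields
$$
1\wedge\Delta_N\le\frac{h^2}8\Big(|Y(q_0)|+\max_{i<N}1_{\Omega_i}|Y(q_{i+1})|\Big)+\sum_{i<N}1_{\Omega_i}R(z_i).
$$
By (9), the sum has $L^2$ norm at most $\sqrt e\,N\|R\|$.

Lemmas 9 and 10 and the Cauchy–Schwarz inequality show that $\mathbb E\exp\{3|Y(q_1)|/(16L\sqrt d)\}\le C$. By (9) again, for $x>0$,
$$
\mathbb P\big(1_{\Omega_i}|Y(q_{i+1})|>xL\sqrt d\big)\le Ce^{-3x/16}.
$$
A union bound shows that the maximum has $L^2$ norm at most $CL\sqrt d\log(2N)$. Since also $\|Y\|\le CL\sqrt d$, the proposition follows. $\square$

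### 5.2 Proofs of Section 3

#### 5.2.1 Proof of Theorem 4

The flow preserves $\tilde\pi$, so $F\circ\varphi_t=e^{itA}F$ for a self-adjoint operator $A$ on $L^2(\tilde\pi)$. Spectral measures now refer to $A$. Let $\Pi$ be the conditional expectation given $q$. By the symmetry $p\mapsto-p$, we have $P_tf=\Pi e^{\pm itA}f=\Pi\cos(tA)f$ for $f\in L^2(\pi)$. Consequently
$$
\|\sin(tA)f\|^2\le\|f\|^2-\|P_tf\|^2. \tag{15}
$$

Let $P=k^{-1}\sum_{j=1}^kP_{t_j}$ and $\sigma(\omega)=1+nk^{-1}\sum_j\sin^2(t_j\omega)$. We claim that every $G\in L^2(\tilde\pi)$ with $\Pi G=g$ satisfies
$$
\mathcal E_n(P,g)\le\int\sigma^{-1}d\nu_G. \tag{16}
$$
Indeed, let $f=\{I+n(I-P^2)\}^{-1}g$. By (15) and the convexity of $\|\cdot\|^2$,
$$
\int\sigma\,d\nu_f\le\|f\|^2+n(\|f\|^2-\|Pf\|^2)=\mathcal E_n(P,g)=\langle f,G\rangle ,
$$
and (16) follows from (5). The point is that $G$ can be chosen independently of the times.

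The mean of $(1+n\sin^2x)^{-1}$ over $[0,\pi/2]$ is $(n+1)^{-1/2}$. For $k=1$ and $\nu_G(\{0\})=0$, averaging (16) over $t$ therefore gives
$$
\frac1\tau\int_0^\tau\mathcal E_n(P_t,g)\,dt\le\frac1{\sqrt{n+1}}\int\Big(1+\frac\pi{2\tau|\omega|}\Big)\nu_G(d\omega). \tag{17}
$$

(a) By Lemma 8 and the bound $\mathcal E_n\le\|\cdot\|^2$, it suffices to treat $g=-\mathcal Lu$ with $u\in C_c^\infty$. Let $\phi=-p\cdot\nabla u$, and let
$$
G=\nabla U\cdot\nabla u-p\cdot\nabla^2u\,p
$$
be its derivative along the flow. Then $\Pi G=g$; this is the lifting property emphasized in [14]. Also $G=iA\phi$, so $\nu_G(d\omega)=\omega^2\nu_\phi(d\omega)$. By Lemma 8,
$$
\|G\|^2=\|g\|^2+2\|\nabla^2u\|^2\le(3+2\varrho)\|g\|^2,\qquad\int\omega^{-2}d\nu_G\le\|\nabla u\|^2\le\|g\|^2/m. \tag{18}
$$
Hence $\int|\omega|^{-1}d\nu_G\le\{(3+2\varrho)/m\}^{1/2}\|g\|^2$. Insert these bounds in (17) and use $\pi/2\le\sqrt3$.

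(b) Let $v=(I-\bar P)^{-1}g$ and $\vartheta(\omega)=1-\sin(\tau\omega)/(\tau\omega)$, with $\vartheta(0)=0$. Then $G=\vartheta(A)v$ satisfies $\Pi G=g$. Since $0\le\vartheta(\omega)\le2\wedge(\tau|\omega|/2)$, the integral on the right of (17) is at most
$$
(2+\pi/4)\int\vartheta\,d\nu_v=(2+\pi/4)\langle v,g\rangle\le3\|g\|^2/\gamma .
$$

(c) Take $g$ and $G$ as in (a), and $k=3$. The inequality of arithmetic and geometric means gives $n/\sigma(\omega)\le\prod_j|\sin(t_j\omega)|^{-2/3}$. By independence, the expectation of this product is
$$
\Big(\frac1\tau\int_0^\tau|\sin(t\omega)|^{-2/3}dt\Big)^3\le C\{1+(\tau\omega)^{-2}\}.
$$
Thus (16) and (18) give the stated bound for $\mathbb E[n\,\mathcal E_n(P,g)]$, uniformly in $n$. It extends to all $g\in L_0^2(\pi)$ by density. Since $n\,\mathcal E_n(P,g)$ is non-decreasing in $n$, monotone convergence completes the proof. $\square$

#### 5.2.2 Proof of Theorem 5

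The coordinates $x_j=jq^{(j)}$ are independent standard normal variables under $\pi$. One iteration maps $x_j$ to $\cos(jt)x_j+\sin(jt)p^{(j)}$. Let $\ell=d^{-1/2}\sum_jx_j$, and let $\mu$ have density $1+\operatorname{sign}\ell$ with respect to $\pi$. Define $\rho\ge0$ by
$$
\rho^2=\frac1d\sum_{j=1}^d\cos^{2n}(jt).
$$
The Fourier coefficients of $\cos^{2n}$ are non-negative, and the constant one is $\binom{2n}n4^{-n}\ge1/(2\sqrt n)$. Therefore
$$
\frac{d^2}{2\sqrt n}\le\sum_{j,l=1}^d\cos^{2n}((j-l)t)\le d+2d^2\rho^2 .
$$
For $d\ge4\sqrt n$, this gives $\rho^2\ge1/(8\sqrt n)$ for every $t$.

Let $\ell'=(\rho\sqrt d)^{-1}\sum_j\cos^n(jt)x_j$. For the stationary chain, $\ell(Q_0)$ and $\ell'(Q_n)$ are jointly normal, centred, with unit variances and correlation $\rho$. Hence
$$
\|\mu P_t^n-\pi\|_{\rm TV}\ge\mathbb E[\operatorname{sign}\ell(Q_0)\operatorname{sign}\ell'(Q_n)]=\frac2\pi\arcsin\rho\ge\frac15n^{-1/4}.
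$$

For the last statement, fix $t\in(0,1]$, and let $h=1/N$ and $T=\lceil tN\rceil$. As $N\to\infty$, the linear maps $\Phi_h^T$ converge to $\varphi_t$, and the acceptance probabilities tend to one locally uniformly. So $\mu P_{h,T}^n$ converges weakly to $\mu P_t^n$. The total variation norm is lower semicontinuous under weak convergence, and Fatou's lemma in $t$ concludes the proof. $\square$
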